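# Data-Driven Risk-Averse Reinforcement Learning with Linear Features: A Computational Threshold at Discount 1/2 under Module-LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computation needed to learn a risk-averse controller from a batch of transitions. The criterion is recursive entropic risk with risk factor $\alpha$ and discount $\gamma$. Costs are bounded, the action set is finite, and the optimal $Q$-function is exactly linear in $d$ known features. The data cover all transitions with coefficient $C$ and contain repeated successors of each sampled pair. Bellman completeness is not assumed. For each fixed $\gamma$, four results are proved. 1) A one-shot program needs a number of samples polynomial in $d$, $C$, $e^{|\alpha|}$ and the inverse accuracy. It is a linear program when $\alpha=0$, but can be nonconvex when $\alpha>0$. 2) For $\gamma\le 1/2$, a sequence of linear programs solves the problem in time polynomial in the same quantities. 3) For every $\gamma$ and $\alpha>0$, lifted linear programs solve it with a dependence $d^{O(1+\alpha)}$ on the dimension. 4) For $\gamma>1/2$, no algorithm achieves the polynomial time in 2), provided that module learning with errors (Module-LWE) is subexponentially hard. If it is exponentially hard, the exponent in 3) is optimal up to a factor $\log^2\alpha$. The hard instances have $\alpha=\Theta(\log d)$.

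## I. Introduction

A controller with a good average cost may still be unacceptable if it occasionally performs very badly. Entropic risk is the classical way to penalize such outcomes while keeping a Bellman equation [2]. When the dynamics are unknown and the state space is large, this equation has to be solved from data, with a limited number of basis functions.

For expected cost, approximate linear programming does this by maximizing a linear combination of basis functions under sampled Bellman inequalities [3], [4]. The basis must represent the optimal value function, but its span need not be closed under the Bellman operator. Han, Mazouchi, Nageshrao and Modares [1] proposed the same approach for risk-averse optimal control (RAOC), and left its sample complexity open. They describe their one-shot program as convex, but its constraints are not convex in general (Remark 2). Their underlying question therefore remains: can a risk-averse controller be computed efficiently from data when only the optimal value function is representable?

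Later work does not answer this question. In the tabular case, an exponential change of variables restores convexity [5], but it does not preserve a linear parameterization. Tabular sample complexity is studied in [6], [7], and is necessarily exponential in $|\alpha|/(1-\gamma)$. Guarantees with function approximation rely on small inherent Bellman error [8] or on structure in the transition model [9]. For expected cost, Xie and Jiang [10] obtain polynomial sample complexity from realizability and the coverage condition used here, by enumerating the function class. Kane et al. [11] prove computational hardness for risk-neutral learning with linear values, with growing horizons and without covering data.

This paper gives three algorithms and a lower bound, for finite action sets and bounded costs under Assumptions 1 and 2 below.

1. The sampled one-shot program is statistically efficient for every $\alpha$ and $\gamma$. It is convex for $\alpha\le0$ (Theorem 1).
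2. A value iteration (VI) with one linear program (LP) per round is computationally efficient for every $\alpha$ when $\gamma\le1/2$ (Theorem 2).
3. A lifted VI runs in polynomial time for every fixed $\alpha>0$ and $\gamma$. For fixed $\gamma$, its exponent of $d$ is $O(1+\alpha)$ (Theorem 3).
4. For every $\gamma>1/2$, Module-LWE reduces to the RAOC problem (Theorem 4). Under hardness hypotheses for Module-LWE, the value $1/2$ is the exact threshold and the exponent in 3) is nearly optimal (Corollary 1).

Under these hypotheses, risk aversion alone separates computation from statistics: with the same assumptions and the same type of data, the risk-neutral problem is a single LP of polynomial size. In particular, for $\gamma>1/2$ no reformulation of the risk-averse program can be both constructed and solved in time polynomial in its sample complexity bound.

Section II states the problem. Sections III–V present the algorithms, Section VI proves the lower bound, and Section VII concludes.

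*Notation:* Throughout, $H=1/(1-\gamma)$ and $t_+=\max(t,0)$. For a function $Q$, $[Q]$ denotes its truncation to $[0,H]$. The entropic risk of a bounded random variable is $\rho(Y)=\alpha^{-1}\ln\mathbb E\,e^{\alpha Y}$, with $\rho(Y)=\mathbb EY$ when $\alpha=0$.

## II. Problem Formulation

### A. The Bellman equation and the learning problem

Consider a measurable state space $\mathcal X$, a finite action set $\mathcal U$, a transition kernel $P$, a cost $l:\mathcal X\times\mathcal U\to[0,1]$, a discount $\gamma\in(0,1)$ and an initial law $\mu_0$. The optimal Bellman operator is

$$\mathcal FQ(x,u)=l(x,u)+\rho\Big(\gamma\min_{u'}Q(x',u')\Big),\qquad x'\sim P(\cdot\mid x,u).\tag{1}$$

For a policy $\pi:\mathcal X\to\mathcal U$, the operator $\mathcal F^\pi$ has $Q(x',\pi(x'))$ in place of the minimum. Since $\rho$ is monotone and commutes with the addition of constants, both operators are monotone $\gamma$-contractions in the sup-norm. Their fixed points satisfy $0\le Q^*\le Q^\pi\le H$. Put $V^*(x)=\min_uQ^*(x,u)$ and $V^\pi(x)=Q^\pi(x,\pi(x))$.

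**Assumption 1 (Realizability).** The function $Q^*$ lies in the span $\mathcal Q$ of $d$ known features on $\mathcal X\times\mathcal U$. The constants belong to $\mathcal Q$.

**Assumption 2 (Coverage).** The sampling law $\mu$ on $\mathcal X\times\mathcal U$ satisfies, for a known $C$,

$$P(S\mid x,u)\le C\mu(S\times\{u'\}),\qquad \mu_0(S)\le C\mu(S\times\{u'\})$$

for all $x,u,u'$ and all measurable $S\subseteq\mathcal X$.

This is the concentrability condition of [10], [12], with state and action coverage combined. It implies $|\mathcal U|\le C$. Set

$$L=\lceil Ce^{|\alpha|H}\rceil .$$

As in Algorithm 1 of [1], the data contain several successors of each sampled pair. The learner chooses $N$ and $Z$. It receives independent pairs $z_1,\dots,z_N\sim\mu$, their costs $l_i$, and independent successors $x_{i1},\dots,x_{iZ}\sim P(\cdot\mid z_i)$. The pairs $z_i$ and $(x_{ij},u)$, $u\in\mathcal U$, are called *data points*. The number $\hat{\mathcal F}_iQ$ is (1) evaluated at $z_i$ with the empirical law of its successors.

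**Problem 1 (Data-driven RAOC).** Given $\varepsilon,\delta\in(0,1)$, return a policy $\pi$ such that $\int(V^\pi-V^*)\,d\mu_0\le\varepsilon$ with probability at least $1-\delta$, for every system satisfying Assumptions 1 and 2.

Running time includes reading the data and evaluating $\pi$ at one state. Inputs are rational. Polynomial dependence on their bit length and on the time to evaluate a feature is left implicit.

**Remark 1.** The criterion is the recursive one defined by (1). For $\gamma<1$ it differs from the entropic risk of the total discounted cost, which is not considered here.

### B. Properties of the Bellman operator and of the data

**Lemma 1.** Let $t\ge0$. For random variables $Y,Y'$ with values in $[0,H]$,

$$\rho(Y)-\rho(Y')\le t+e^{|\alpha|H}\,\mathbb E(Y-Y'-t)_+ .\tag{2}$$

For functions $Q,Q'$ with values in $[0,H]$, at every state-action pair,

$$\mathcal FQ-\mathcal FQ'\le\gamma\Big(t+L\int(Q-Q'-t)_+\,d\mu\Big).\tag{3}$$

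*Proof.* See Appendix A. $\square$

**Lemma 2.** If $\mu(|Q-Q^*|>t)\le p$ and $\pi$ is greedy for $Q$, then

$$\int(V^\pi-V^*)\,d\mu_0\le H(2t+LHp).$$

*Proof.* See Appendix B. $\square$

**Definition 1.** Let $K\ge1$. The data are *$(K,p)$-regular* if the following hold for every polynomial $h$ of degree at most $K$ in the features.

- The fraction of the $z_i$ with $h(z_i)>0$ is within $p$ of $\mu(h>0)$.
- For each $i$, the fraction of the $x_{ij}$ with $\max_uh(x_{ij},u)>0$ is within $p$ of the corresponding probability under $P(\cdot\mid z_i)$.

**Lemma 3.** The data are $(K,p)$-regular with probability at least $1-\delta$ for some

$$N=Z=O\Big(p^{-2}\Big[\tbinom{d+K}{K}\,C\ln(3C)+\ln\tfrac{2}{\delta p}\Big]\Big).\tag{4}$$

Regular data have two further properties.

(a) If $h$ has degree at most $K$ and $h(z_i)\le0$ for all $i$, then $\mu(h>0)\le p$. Moreover, for each $i$, at most a fraction $2Cp$ of the $x_{ij}$ have $h(x_{ij},u)>0$ for some $u$.

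(b) $\big|\hat{\mathcal F}_i[Q]-\mathcal F[Q](z_i)\big|\le LHp$ for every $Q\in\mathcal Q$ and every $i$.

*Proof.* See Appendix C. $\square$

The use of VC dimension to control unsampled constraints goes back to [4]. The analyses in Sections III–V are deterministic once the data are regular, so every round can reuse the same data.

## III. One-Shot Program for the RAOC Problem

In this section and the next, let

$$p=\frac{\varepsilon^2}{200L^2H^5},\tag{5}$$

and choose $N$ and $Z$ by (4) with $K=1$.

**Problem 2 (Sampled one-shot program).** Maximize $\sum_iQ(z_i)$ over $Q\in\mathcal Q$, subject to

$$Q(z_i)\le\hat{\mathcal F}_iQ+LHp\quad(1\le i\le N),\qquad 0\le Q\le H\ \text{ at all data points}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $\alpha\in\mathbb R$ and $\gamma\in(0,1)$, the greedy policy of any solution of Problem 2 solves Problem 1. The sample size is polynomial in $d,L,H,1/\varepsilon$ and $\ln(1/\delta)$. The program is convex if $\alpha\le0$, and is an LP if $\alpha=0$.

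*Proof.* Assume that the data are $(1,p)$-regular. By Lemma 3(b), $Q^*$ is feasible. Let $Q$ be optimal and put $t=\max_i(Q(z_i)-Q^*(z_i))_+$.

Lemma 3(a) gives $\mu(Q-Q^*>t)\le p$. Hence (3) gives $\mathcal F[Q]\le Q^*+\gamma t+LHp$. Since $Q=[Q]$ at the data points, feasibility and Lemma 3(b) imply $t\le\gamma t+3LHp$. Thus $t\le3LH^2p$.

By optimality, $\sum_i(Q-Q^*)(z_i)\ge0$, so the sample mean of $|Q-Q^*|$ is at most $2t$. Markov's inequality and regularity yield

$$\mu\Big(|Q-Q^*|>\frac{\varepsilon}{4H}\Big)\le\frac{8Ht}{\varepsilon}+2p\le\frac{26LH^3p}{\varepsilon}.$$

By Lemma 2 the loss is at most $\varepsilon/2+26L^2H^5p/\varepsilon\le\varepsilon$.

For $\alpha\le0$, $\rho$ is concave and monotone, so $\hat{\mathcal F}_iQ$ is concave in $Q$. For $\alpha=0$, one auxiliary variable for each minimum gives an LP. $\square$

**Remark 2.** For $\alpha>0$, the Bellman inequality defines a nonconvex set even with one action. Let state $0$ have cost $0$ and move with equal probabilities to absorbing states $1$ and $2$, each of cost $1$. Put $v=\alpha^{-1}\ln\frac{1+e^{\alpha\gamma}}2$, so that $v>\gamma/2$. The vectors $(v,1,0)$ and $(v,0,1)$ satisfy $Q\le\mathcal FQ$, and their midpoint does not.

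## IV. LP-Based VI for Discount Factors at Most 1/2

Suppose that numbers $y_i$ lie within $r$ of $Q^*(z_i)$. A linear fit within $r$ of these numbers is within $2r$ of $Q^*$ at the samples. A Bellman update then reduces the error to about $2\gamma r$, which suffices when $\gamma<1/2$. To include $\gamma=1/2$, the fit is chosen so that errors close to $2r$ are rare.

**Algorithm 1.** Set $\zeta=1/(2L)$, $r=H$ and $y_i=0$. Repeat the following steps $\lceil8L\ln(1/p)\rceil$ times.

1. Solve the LP
$$\min_{Q\in\mathcal Q}\ \sum_i\big(|Q(z_i)-y_i|-(1-\zeta)r\big)_+\quad\text{s.t.}\quad|Q(z_i)-y_i|\le r\ \ (1\le i\le N).\tag{6}$$
2. Set $y_i\leftarrow\hat{\mathcal F}_i[Q]$ for all $i$, and $r\leftarrow(1-\zeta/4)r+3LHp$.

Return the greedy policy of any $Q\in\mathcal Q$ with $|Q(z_i)-y_i|\le r$ for all $i$.

**Lemma 4.** If $Q^*$ is feasible in (6), then every solution $Q$ has $|Q(z_i)-Q^*(z_i)|>(2-\zeta)r$ for at most $\zeta N$ indices $i$.

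*Proof.* Put $f_i=Q(z_i)-y_i$ and $f_i^*=Q^*(z_i)-y_i$. Both lie in $[-r,r]$. The one-sided derivative of the objective at $Q$ in the direction $Q^*-Q$ is nonnegative.

An index with $|f_i|<(1-\zeta)r$ contributes zero to this derivative. Any other index contributes at most $\zeta r$, because $|f_i^*|\le r$. If $|f_i-f_i^*|>(2-\zeta)r$, then $|f_i|>(1-\zeta)r$ and $f_i^*$ has the opposite sign. Such an index contributes $-|f_i-f_i^*|\le-r$. If there are $n$ such indices, then $0\le\zeta rN-nr$. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\gamma\le1/2$. For every $\alpha\in\mathbb R$, Algorithm 1 solves Problem 1 in time polynomial in $d,L,1/\varepsilon$ and $\ln(1/\delta)$.

*Proof.* Assume that the data are $(1,p)$-regular. We show by induction that

$$|y_i-Q^*(z_i)|\le r\qquad(1\le i\le N).\tag{7}$$

This holds initially. Also, $r\le H$ in every round, because $24L^2p\le1$.

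Given (7), Lemma 4 and regularity imply

$$\mu\big(|Q-Q^*|>(2-\zeta)r\big)\le\zeta+2p,\qquad\mu\big(|Q-Q^*|>2r\big)\le2p .$$

Truncation does not increase the distance to $Q^*$. Applying (3) in both directions with $t=(2-\zeta)r$ gives

$$\begin{aligned}\|\mathcal F[Q]-Q^*\|_\infty&\le\tfrac12\big[(2-\zeta)r+L\zeta r(\zeta+2p)+2LHp\big]\\&\le(1-\zeta/4)r+\tfrac32LHp .\end{aligned}$$

Lemma 3(b) adds at most $LHp$, which proves (7) for the next round. The unused $LHp/2$ allows the $y_i$ to be rounded to polynomially many bits.

At termination, $r\le Hp+24L^2Hp\le25L^2Hp$. The final fit exists by (7) and satisfies $\mu(|Q-Q^*|>2r)\le2p$. Lemma 2 bounds the loss by

$$H(4r+2LHp)\le102L^2H^2p\le\varepsilon.$$

The number and the sizes of the LPs are polynomial in the stated parameters. $\square$

## V. Lifted VI for All Discount Factors

For $\gamma>1/2$, discounting no longer compensates for the factor $2$ lost in fitting. The next algorithm uses the fit only as the center of a Taylor expansion of $e^{\alpha\gamma Q^*}$. Each update is computed by a separate LP, which avoids the factor $2$. The method combines the exponential variables of [2], [5] with envelopes of feasible functions, of the kind used in the analysis of [13].

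Let $\alpha>0$, and let $K\ge1$ be the least integer with

$$e^{2\alpha H}\,\frac{(\alpha H)^K}{K!}\le\frac1{16H}.\tag{8}$$

Since $K!\ge(K/e)^K$, one has $K\le\lceil8\alpha H+\ln(16H)\rceil$. In this section, $p$ is the value in (5) divided by $1+1/\alpha$, and $N,Z$ are given by (4) with this $K$.

**Algorithm 2.** Set $r=H$ and $y_i=0$. Repeat the following steps $\lceil2H\ln(1/p)\rceil$ times.

1. Find $Q\in\mathcal Q$ with $|Q(z_i)-y_i|\le r$ for all $i$ and $0\le Q\le H$ at all data points.
2. For each $i$, maximize over $g=e^{\alpha\gamma Q}h$, where $h$ is a polynomial of degree at most $K$ in the features:
$$\begin{aligned}G_i=\max_g\ &\frac1Z\sum_j\min_ug(x_{ij},u)\\ \text{s.t. }\ &g(z_n)\le e^{\alpha\gamma y_n}\ \text{ for all }n,\qquad g(x_{ij},u)\le2e^{\alpha H}\ \text{ for all }j,u.\end{aligned}\tag{9}$$
3. Set $y_i\leftarrow l_i+\alpha^{-1}\ln G_i$ for all $i$, and $r\leftarrow\big(1-\frac1{2H}\big)r+2Lp\big(H+\frac{12}\alpha\big)$.

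Perform step 1 once more and return the greedy policy.

Program (9) is an LP in the coefficients of $h$ and $Z$ auxiliary variables.

**Theorem 3.** Let Assumptions 1 and 2 hold. For every $\alpha>0$ and $\gamma\in(0,1)$, Algorithm 2 solves Problem 1 in time

$$(d+1)^{O(1+\alpha H+\ln H)}\cdot\mathrm{poly}\big(C,\,1/\alpha,\,1/\varepsilon,\,\ln(1/\delta)\big).$$

*Proof.* Assume that the data are $(K,p)$-regular. We again prove (7) by induction. Given (7), $Q^*$ is feasible in step 1.

*Polynomial approximation.* Let $\exp_K$ be the Taylor polynomial of degree $K$ of the exponential. For $|v|\le\alpha H$, Taylor's theorem and (8) give

$$|e^{-v}\exp_K(v)-1|\le\frac{|v|\,e^{-\alpha H}}{16H}\le\frac1{16}.$$

The function

$$\tilde g=e^{\alpha\gamma Q}\exp_K\big(\alpha\gamma(Q^*-Q)\big)$$

has the form required in (9). At every data point it is positive and satisfies

$$|\ln\tilde g-\alpha\gamma Q^*|\le\min\Big\{\frac18,\ \frac{\alpha|Q-Q^*|}{8H}\Big\}.\tag{10}$$

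Call a data point *good* if $|Q-Q^*|\le2r$ there. At good points the right side of (10) is at most $\lambda:=\alpha r/(4H)$. Every $z_n$ is good. By Lemma 3(a), for each $i$, all but a fraction $4Cp$ of the successors $x_{ij}$ are good for every action. Put

$$G_i^*=\frac1Z\sum_je^{\alpha\gamma V^*(x_{ij})}\ge1 .$$

*Lower bound on $G_i$.* By (7) and (10), the function $e^{-\alpha\gamma r-\lambda}\tilde g$ is feasible in (9). It is positive at the data points, so discarding the exceptional successors gives

$$G_i\ge e^{-\alpha\gamma r-2\lambda}(G_i^*-4Lp).$$

*Upper bound on $G_i$.* Every feasible $g$ satisfies $g\le e^{\alpha\gamma r+\lambda}\tilde g$ at all $z_n$. After division by $e^{\alpha\gamma Q}$, this is a polynomial inequality of degree at most $K$. By Lemma 3(a), it holds for every action at all but a fraction $2Cp$ of the $x_{ij}$.

Thus, outside a fraction $6Cp$ of the successors, $\min_ug\le e^{\alpha\gamma r+2\lambda}e^{\alpha\gamma V^*}$. At the remaining successors, $g\le2e^{\alpha H}$. Hence

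$$G_i\le e^{\alpha\gamma r+2\lambda}G_i^*+12Lp .$$

*Contraction.* Since $4Lp\le1/2$, the two bounds give

$$\frac1\alpha|\ln G_i-\ln G_i^*|\le\gamma r+\frac r{2H}+\frac{12Lp}\alpha=\Big(1-\frac1{2H}\Big)r+\frac{12Lp}\alpha .$$

Moreover, $l_i+\alpha^{-1}\ln G_i^*=\hat{\mathcal F}_iQ^*$, which is within $LHp$ of $Q^*(z_i)$. This proves (7) for the next round. Half of the additive term in step 3 remains unused. It absorbs rounding, because a small relative error in the exponentials changes the bounds on $G_i$ by a comparable relative amount.

At termination, $r\le48LH^2p(1+1/\alpha)$. As in Theorem 2, the loss is at most $H(4r+2LHp)\le\varepsilon$. The time bound follows from (4) and $\binom{d+K}K\le(d+1)^K$. $\square$

## VI. Hardness for Discount Factors Above 1/2

In the system built below, $Q^*$ ranges over an interval of length $2$. The cost reveals one bit, which confines $Q^*$ to an interval of length about $1$. The rest of the value is carried by an encrypted successor state. Risk aversion and minimization together let successor laws that look alike have risks spanning almost $2\gamma$. This is enough when $2\gamma>1$.

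### A. Module-LWE and the reduction theorem

Let $k$ be a power of two, let $R=\mathbb Z[X]/(X^k+1)$, and let $R_q=R/qR$ for a prime $q\equiv1\pmod{2k}$. Write $\mathcal B(r)$ for the set of elements of $R$ whose coefficients have absolute value at most $r$. Let $\chi$ be a law on $\mathcal B(B)$, where $B\ge1$ is an integer.

**Definition 2** (see [14]). The problem $\mathrm{MLWE}(k,b,q,\chi)$ is to distinguish independent samples

$$(a,\ \langle a,s\rangle+e),\qquad a\text{ uniform in }R_q^b,\quad e\sim\chi,$$

with a common uniform secret $s\in R_q^b$, from independent uniform elements of $R_q^b\times R_q$. The advantage of a distinguisher is the difference between its acceptance probabilities in the two cases.

**Theorem 4.** Let $\gamma\in(1/2,1)$, $\eta=(2\gamma-1)/6$ and $\Delta=2B+1$. Suppose that

$$q^\eta\ge14B^2\sqrt k,\qquad\alpha\ge\frac{2k\ln\Delta}\eta .\tag{11}$$

If an algorithm solves Problem 1 in time $T$ for

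$$d=kq^b+2,\qquad C=\Delta^{5k},\qquad\varepsilon=\tfrac12,\qquad\delta=\tfrac13,$$

then a circuit of size $(Tq^{k+b})^{O(1)}$ solves $\mathrm{MLWE}(k,b,q,\chi)$ with advantage at least $1/7$.

Several ingredients come from elsewhere. Lattice encryption was used for hardness of learning in [18]. Checking a claimed inner product by polynomial evaluation is the idea of the Aaronson–Wigderson protocol [17]. Encryption of affine functions of the secret is due to [16]. Lemma 5 is the usual distance bound for number-field codes [19].

### B. Construction of the system

Put

$$\mathcal E=\mathcal B(B),\qquad\mathcal M=\mathcal B(2B),\qquad\mathcal W=\mathcal B(4B^2+3B).$$

Each element of $\mathcal W$ is uniquely of the form $\Delta m+e$ with $m\in\mathcal M$ and $e\in\mathcal E$. By (11), $\mathcal W$ embeds in $R_q$.

The polynomial $X^k+1$ has $k$ distinct roots $\omega_1,\dots,\omega_k$ in $\mathbb F_q$. For $v,v'\in R_q$, define their agreement by

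$$\operatorname{agr}(v,v')=\frac1k\,\#\{j:v(\omega_j)=v'(\omega_j)\}.$$

**Lemma 5.** Distinct $v,v'\in\mathcal W$ satisfy $\operatorname{agr}(v,v')\le\eta$.

*Proof.* See Appendix D. $\square$

*States and values.* Fix a secret $s\in R_q^b$ and a sign $\beta\in\{\pm1\}$. The states are an initial state $x_0$ and all triples $x=(a,c,\sigma)\in R_q^b\times R_q\times\mathcal E$. The action set is $\mathcal U=\mathcal W\setminus\mathcal E$.

For a triple, put $\tau=c-\langle a,s\rangle$. Call the triple *valid* if $\tau=\Delta m+e\in\mathcal W$. In that case, $m$ is its *message* and $e$ is its *noise*. Fix a nonconstant function $\psi:\mathcal U\to\{\pm1\}$ and define

$$Q(x,u)=\operatorname{agr}(\tau,\sigma)-\operatorname{agr}(\tau,u),\qquad Q(x_0,u)=\tfrac12\beta\psi(u),\qquad V=\min_uQ.\tag{12}$$

*Features.* For $1\le j\le k$ and $v\in\mathbb F_q^b$, put $t_{j,v}=c(\omega_j)-\langle a(\omega_j),v\rangle$ and

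$$\phi_{j,v}(x,u)=\frac1k\Big(\mathbf 1\{t_{j,v}=\sigma(\omega_j)\}-\mathbf 1\{t_{j,v}=u(\omega_j)\}\Big),\qquad\phi_{j,v}(x_0,u)=0.$$

Add the constant feature and $\phi_0(x,u)=\frac12\psi(u)\mathbf 1\{x=x_0\}$. These $d$ features depend on neither $s$ nor $\beta$, and

$$Q=\beta\phi_0+\sum_j\phi_{j,s(\omega_j)}.\tag{13}$$

Lemma 5 gives the following bounds at a valid state:

$$\begin{array}{ll}m=0:&-\eta\le Q(x,u)\le1,\quad\text{and }V(x)\ge1-\eta\text{ if }\sigma=e;\\[2pt] m\ne0:&-1\le Q(x,u)\le\eta,\quad\text{and }V(x)\le\eta-1.\end{array}\tag{14}$$

The last inequality follows by choosing $u=\tau$.

*Transition laws.* For $m\in\mathcal M$, let $D_m$ be the law of

$$(a,\ \langle a,s\rangle+\Delta m+e,\ \sigma),$$

where $a$ and $\sigma$ are uniform, $e\sim\chi$, and the three are independent. By (12), the law of $V$ under $D_m$ depends on neither $s$ nor $\beta$. For $w\in[0,1/|\mathcal E|]^{\mathcal E}$ and $e\in\mathcal E$, define

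$$\Lambda_{w,e}=\sum_{\xi\in\mathcal E}w_\xi D_{e-\xi}+\Big(1-\sum_\xi w_\xi\Big)D_1 .\tag{15}$$

The next lemma shows that a single weight vector can realize any function of the unknown noise, within a given range.

**Lemma 6.** Let $\kappa=1/2+\eta$. For every $g:\mathcal E\to[-\kappa,\kappa]$ there is a vector $w$, independent of $s$ and $\beta$, such that for every $e\in\mathcal E$,

$$\rho(\gamma V(x'))=g(e)\quad\text{when }x'\sim\Lambda_{w,e}.$$

*Proof.* Let $\Psi_e(w)$ denote the left side. It is continuous in $w$ and independent of $s$ and $\beta$. Note that $\gamma(1-\eta)\ge\gamma-\eta=\kappa+\eta$.

If $w_e=0$, every message in (15) is nonzero. By (14),

$$\Psi_e(w)\le-\gamma(1-\eta)\le g(e).$$

If $w_e=1/|\mathcal E|$, then with probability $|\mathcal E|^{-2}=\Delta^{-2k}$ the successor has message $0$ and its third component equals its noise. On that event $V\ge1-\eta$. By (11),

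$$\Psi_e(w)\ge\gamma(1-\eta)-\frac{2k\ln\Delta}\alpha\ge\kappa\ge g(e).$$

The Poincaré–Miranda theorem [22] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the upper face. Apply it to $(\Psi_e-g(e))_{e\in\mathcal E}$. $\square$

*Costs and dynamics.* Costs are first defined in $[-1/2,1/2]$.

- At a valid state with message $m$ and noise $e$, the cost is $l_m=1/2$ if $m=0$ and $l_m=-1/2$ otherwise. By (14), the function
$$g(e)=\operatorname{agr}(\Delta m+e,\sigma)-\operatorname{agr}(\Delta m+e,u)-l_m$$
maps $\mathcal E$ into $[-\kappa,\kappa]$. Let $w=w(m,\sigma,u)$ be given by Lemma 6. The transition law is $\Lambda_{w,e}$.
- At $x_0$, the cost is $0$. The transition law is $\Lambda_{w,0}$, where $w$ corresponds to the constant function $g=\beta\psi(u)/2$.
- At an invalid state, the cost is $Q(x,u)/2$. The transition law is $\Lambda_{w,0}$, where $w$ corresponds to the constant function $g=Q(x,u)/2$. These states are never sampled or reached.

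In all three cases $Q=\mathcal FQ$. Now add $1/2$ to every cost. The costs then lie in $[0,1]$, and uniqueness of the fixed point gives $Q^*=Q+H/2$. By (13), Assumption 1 holds exactly.

Let $\mu_0$ be the point mass at $x_0$, and set

$$\mu=\Big(\frac12\mu_0+\frac1{2|\mathcal M|}\sum_{m\in\mathcal M}D_m\Big)\times\mathrm{Unif}(\mathcal U).$$

Every transition law is a mixture of the $D_m$. Hence Assumption 2 holds with coefficient

$$2|\mathcal M||\mathcal U|\le2\cdot4^k\Delta^{3k}\le\Delta^{5k}.$$

### C. Proof of Theorem 4

The distinguisher draws $\beta$ uniformly and generates a data set from its samples, without knowing $s$.

To draw from $D_m$ for a known $m$, it takes a fresh sample $(a,\tilde c)$ and outputs $(a,\tilde c+\Delta m,\sigma)$ with $\sigma$ uniform. This produces the pairs $z_i$ with their costs, the successors of $x_0$, and the component $D_1$ in (15).

It remains to draw from $D_{e-\xi}$, where $e$ is the unknown noise of a state built from the sample $(a,\tilde c)$. The distinguisher knows $m$, $\sigma$ and $u$, so it knows $w$ and can choose $\xi$ as in (15). It takes a fresh sample $(a',c')$ and a uniform $\sigma'$, and outputs

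$$\big(a'+\Delta a,\ \ c'+\Delta\tilde c-\Delta\xi,\ \ \sigma'\big).\tag{16}$$

It then runs the learner and accepts if $\psi(\pi(x_0))=\beta$. It rejects if the learner exceeds time $T$.

*Module-LWE samples.* Write $c'=\langle a',s\rangle+e'$. The first component of (16) is uniform and independent of all earlier draws, and

$$c'+\Delta\tilde c-\Delta\xi-\langle a'+\Delta a,s\rangle=\Delta(e-\xi)+e'.$$

Thus (16) is a fresh draw from $D_{e-\xi}$, and the data have exactly the required law. If $\psi(\pi(x_0))\ne\beta$, then

$$V^\pi(x_0)\ge Q^*(x_0,\pi(x_0))=V^*(x_0)+1.$$

Since $\varepsilon=1/2$, the distinguisher accepts with probability at least $2/3$.

*Uniform samples.* Every successor is now uniform and independent of everything else, whichever mixture component was chosen. The pairs $z_i$ and their costs do not involve $\beta$. The learner's input is therefore independent of $\beta$, and the acceptance probability is at most $1/2$.

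The weight vectors form a table with $q^{O(k)}$ entries that is independent of $s$. It is built into the circuit. Using $O(\ln T+k\ln q)$ bits for each probability changes both acceptance probabilities by less than $1/100$, so the advantage exceeds $1/7$. Features can be evaluated in time $q^{O(k+b)}$, and the random bits can be fixed by averaging. $\square$

### D. The threshold and the optimal exponent

Take $b=k$, so that the secret has $k^2$ coefficients.

**Hypothesis 1 (Subexponential hardness).** There are laws $\chi_k$ on $\mathcal B(k^{O(1)})$ with the following property. For every sequence of primes $q=k^{O(1)}$ with $q\equiv1\pmod{2k}$, no circuits of size $2^{O(k\ln k)}$ solve $\mathrm{MLWE}(k,k,q,\chi_k)$ with advantage $1/7$ for all large powers of two $k$.

**Hypothesis 2 (Exponential hardness).** The same holds with size $2^{o(k^2)}$.

The usual candidate for $\chi_k$ is a truncated discrete Gaussian of sufficiently large polynomial width. For such parameters, the known attacks take time exponential in the total dimension $k^2$; see [15] for the attacks on LWE and [14] for worst-case evidence in the module setting.

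**Corollary 1.** Fix a rational $\gamma\in(0,1)$ and consider Problem 1 with $\alpha\ge1$.

1. Under Hypothesis 1, it can be solved in time $\mathrm{poly}(d,C,\exp(\alpha),1/\varepsilon,\ln(1/\delta))$ if and only if $\gamma\le1/2$.
2. It can always be solved in time $(d+1)^{O(\alpha)}\mathrm{poly}(C,1/\varepsilon,\ln(1/\delta))$. Under Hypothesis 2, if $\gamma>1/2$, it cannot be solved in time
$$\big(d\,C\exp(\alpha)\big)^{o(\alpha/\ln^2\alpha)}\qquad(\alpha\to\infty).$$

Both lower bounds hold already for $\varepsilon=1/2$, $\delta=1/3$, $C\le d$ and $\alpha=\Theta(\ln d)$. For these parameters, $\mathrm{poly}(d)$ samples suffice.

*Proof.* The upper bounds are Theorems 1–3. For the lower bounds, take $b=k$ and a noise bound $B$ with $k\le B\le k^{O(1)}$.

Let $n$ be the least power of two exceeding both $2k$ and $(14B^2\sqrt k)^{1/\eta}$. By Linnik's theorem [23], the least prime $q\equiv1\pmod n$ is at most $n^{O(1)}=k^{O(1)}$. Put $\alpha=\lceil2k\ln\Delta/\eta\rceil$. Then (11) holds, $C\le q^k\le d$, and both $\alpha$ and $\ln d$ are $\Theta(k\ln k)$.

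A polynomial running time is $2^{O(k\ln k)}$. The running time excluded in part 2 is

$$2^{O(k\ln k)\cdot o(k/\ln k)}=2^{o(k^2)}.$$

In each case Theorem 4 contradicts the corresponding hypothesis. $\square$

**Remark 3.** The threshold also holds for recursive conditional value-at-risk with tail probability $\vartheta$, when $1/\vartheta$ replaces $\exp(\alpha)$ as the parameter. This risk measure is monotone, law invariant and commutes with the addition of constants. It satisfies (2) with constant $1/\vartheta$, so the sample bound of Theorem 1 and all of Theorem 2 hold with $L=\lceil C/\vartheta\rceil$. It is continuous in the mixture weights, and is at least $t$ whenever $\Pr(Y\ge t)\ge\vartheta$. Hence Lemma 6 and Theorem 4 hold when $\vartheta\le\Delta^{-2k}$.

## VII. Conclusion

With bounded costs, finitely many actions, exact linear realizability, covering data and repeated successors, the one-shot approach to risk-averse control is statistically efficient. Its computational cost depends on the discount. For $\gamma\le1/2$, linear programs solve the problem in time polynomial in the sample complexity bound. For fixed $\gamma>1/2$, lifted linear programs achieve an exponent of $d$ that is linear in the risk factor. Under exponential hardness of Module-LWE, this growth is optimal up to logarithmic factors.

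The lower bound concerns batch data. It uses a risk factor and an action set that grow with $d$, and it does not apply to a learner with an unrestricted simulator. Open problems include the optimal exponent as $\gamma\to1$ and the extension of the algorithms to continuous action sets.

## Appendix A: Proof of Lemma 1

Put $Y''=\max(Y',Y-t)$. This variable takes values in $[0,H]$, and $\rho(Y)\le t+\rho(Y'')$. Along the segment $Y_\theta=Y'+\theta(Y''-Y')$,

$$\frac{d}{d\theta}\rho(Y_\theta)=\frac{\mathbb E[e^{\alpha Y_\theta}(Y''-Y')]}{\mathbb E\,e^{\alpha Y_\theta}}\le e^{|\alpha|H}\,\mathbb E(Y-Y'-t)_+ .$$

Integration over $\theta\in[0,1]$ gives (2).

Let $\pi'$ be greedy for $Q'$. Then

$$\min_{u'}Q(x',u')-\min_{u'}Q'(x',u')\le(Q-Q')(x',\pi'(x')).$$

Under any transition law, Assumption 2 gives $\mathbb Ef(x',\pi'(x'))\le C\int f\,d\mu$ for every $f\ge0$. Applying (2) to $\gamma\min Q$ and $\gamma\min Q'$, with $\gamma t$ in place of $t$, proves (3). $\square$

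## Appendix B: Proof of Lemma 2

Let $S$ be the set of states at which $|Q-Q^*|>t$ for some action. By Assumption 2, $S$ has probability at most $Cp$ under $\mu_0$ and under every transition law. The gap $Q^*(x,\pi(x))-V^*(x)$ is at most $2t$ outside $S$ and at most $H$ on $S$. By (2),

$$0\le\mathcal F^\pi Q^*-Q^*\le\gamma(2t+LHp).$$

Since $\mathcal F^\pi$ is a $\gamma$-contraction, $\|Q^\pi-Q^*\|_\infty\le\gamma H(2t+LHp)$. The mean gap under $\mu_0$ adds at most $2t+LHp$. The result follows from $\gamma H+1=H$. $\square$

## Appendix C: Proof of Lemma 3

The polynomials form a vector space of dimension at most $d_K=\binom{d+K}K$, so the sets $\{h>0\}$ have VC dimension at most $d_K$. The sets $\{\max_uh(\cdot,u)>0\}$ are unions of $|\mathcal U|\le C$ sets from classes of this type. Their VC dimension is $O(d_KC\ln(3C))$ [20].

For a class of VC dimension $v$, a sample of size $O(p^{-2}(v+\ln(1/\delta')))$ makes all empirical frequencies accurate within $p$, with probability at least $1-\delta'$ [21]. Apply this to the $z_i$, and then conditionally to each of the $N$ groups of successors, with $\delta'=\delta/(N+1)$. This gives (4).

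For (a), regularity gives $\mu(h>0)\le p$. Assumption 2 bounds the probability of $\{\max_uh(\cdot,u)>0\}$ under $P(\cdot\mid z_i)$ by $Cp$. Its empirical frequency is therefore at most $Cp+p\le2Cp$.

For (b), observe that for $0<t\le H$,

$$\Big\{\min_u[Q](\cdot,u)<t\Big\}=\Big\{\max_u\big(t-Q(\cdot,u)\big)>0\Big\}.$$

The true and empirical distribution functions of $\min_u[Q]$ thus differ by at most $p$. Under the quantile coupling, the two variables differ by at most $Hp$ in mean absolute value. Inequality (2) with $t=0$ completes the proof. $\square$

## Appendix D: Proof of Lemma 5

The element $f=v-v'$ is nonzero, and its coefficients have absolute value at most $8B^2+6B\le14B^2$. Let $A$ be the integer matrix of multiplication by $f$ on $R$. Since $X^k+1$ is irreducible over $\mathbb Q$, $\det A\ne0$. Each column of $A$ is a signed permutation of the coefficients of $f$, so Hadamard's inequality and (11) give

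$$|\det A|\le(14B^2\sqrt k)^k\le q^{\eta k}.$$

Modulo $q$, the matrix $A$ is similar to $\operatorname{diag}(f(\omega_1),\dots,f(\omega_k))$. If $n$ of these entries vanish, then $A$ has corank $n$ modulo $q$. Its Smith normal form shows that $q^n$ divides $\det A$. Hence $n\le\eta k$. $\square$
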